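# How well can a graph transformer estimate the diameter from a spectral encoding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph transformer perceives a graph through a positional encoding. Many encodings consist of a few spectral quantities for each pair of vertices, such as effective resistances, harmonic distances, random walk probabilities, or PageRank scores. We determine how accurately the diameter can be estimated from them, with no restriction on depth or width.

For the effective resistance, the best approximation factor on unweighted graphs with at most $m$ edges is $\Theta(m^{1/3})$. The lower bound already holds for bounded degree. The upper bound improves on the factor $m^{1/2}$ given by classical electrical inequalities. Adding hitting times and any fixed number of harmonic distances and random walk steps does not change the rate. Adding one PageRank kernel with rational damping lowers it to $\Theta(\log m)$, and no finite family of rational kernels with algebraic poles achieves a smaller order.

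**Keywords:** graph transformers; positional encodings; effective resistance; Weisfeiler–Leman refinement

## 1 Introduction

Every vertex of a graph transformer attends to every other vertex, so the structure of the graph must be supplied by an encoding $\psi(u,v)$ of the pairs. The expressive power of such a network is described by a color refinement procedure that uses $\psi$ as a pair label [Zhang et al., 2023]. Zhang et al. proved that refinement with the effective resistance detects cut vertices and cut edges. In their Section 6 they conjectured that it is more powerful than refinement with the shortest-path distance. If so, the resistance would make the shortest-path encoding redundant, and in particular would determine the diameter.

An exact comparison of two encodings says little about regression, because indistinguishable graphs may have nearly equal targets. We therefore study the *distortion* of an encoding: the largest ratio between the diameters of two graphs that it cannot distinguish. This is the best approximation factor available to any estimator built on the refinement. We determine its order of growth for the effective resistance and for the usual finite combinations of spectral encodings.

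### 1.1 Relation to existing work

**The comparison of encodings.** Resistances, hitting times, PageRank scores and walk probabilities are all used as encodings [Li et al., 2020; Ma et al., 2023; Velingker et al., 2023]. On graphs with $n$ vertices, $n$ steps of the random walk determine all shortest-path distances, and so does the full list of eigenspace projections [Ma et al., 2023; Black et al., 2024; Zhang et al., 2024]. Both require up to order $n$ numbers per pair.

The closest work is that of Flora et al. [2026], who study truncated encodings. They separate resistance refinement from ordinary color refinement on *weighted* graphs, and leave the unweighted case open. Their separations concern distinguishability rather than approximation. Impossibility results for the diameter are known for message passing networks [Garg et al., 2020; Loukas, 2020], but those networks have no access to a global encoding.

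**Resistance and diameter.** The largest resistance satisfies
$$R_{\max}\le \operatorname{diam}\le\sqrt{mR_{\max}},$$
where the second inequality is the cutset bound of Nash-Williams [1959]. Hence the distortion of the resistance lies between $1$ and $\sqrt m$. We know of no better published bound on either side.

For vertex-transitive graphs, a small diameter forces expansion and a spectral gap, as one sees by averaging paths over the automorphism group [Babai and Szegedy, 1992; Diaconis and Saloff-Coste, 1993]. Our Lemma 3 is an inequality of this kind for graphs that need not have any automorphisms.

**Constructions of indistinguishable graphs.** Nonisomorphic graphs with the same multiset of resistances were found by Baxter and by Rickard [see Weisstein]. The idea of hiding a rewiring from refinement goes back to Cai, Fürer and Immerman [1992]. We also use the classical pigeonhole construction of sets with equal power sums [see Borwein et al., 1999].

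### 1.2 Content of the paper: our main contributions

**The encoding is the effective resistance.** We give an explicit function of the refined colors that approximates the diameter within a factor $84\,m^{1/3}$ (Theorem 1). This is optimal up to the constant, even on graphs of maximum degree 20 (Theorem 2). In particular, the conjecture above fails on unweighted graphs by a polynomial factor, whose exponent is exactly $1/3$.

**The encoding combines harmonic distances and walks.** With $k$ harmonic distances, $k$ walk steps and hitting times, the distortion is still $\Omega(m^{1/3}/k^4)$ (Theorem 2). A constant factor therefore requires polynomially many of these features.

**The encoding is any finite family of rational kernels.** The distortion is always $\Omega(\log m)$, and a single PageRank kernel attains this order (Theorem 3).

### 1.3 Outline of the paper

Section 2 defines the encodings and their distortion. Section 3 states and proves the theorems, and Section 4 discusses their scope. The longer verifications for the lower bounds are in Section 5.

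## 2 Encodings and distortion

### 2.1 The effective resistance

All graphs are finite, simple, unweighted and connected, with $n\ge2$ vertices. We write $A$ for the adjacency matrix, $D$ for the degree matrix, $L=D-A$, and $P=D^{-1}A$. Let $J$ be the all-ones matrix and $\Pi=I-J/n$. The effective resistance is
$$R(u,v)=(e_u-e_v)^{\top}L^{+}(e_u-e_v).$$
Expanding this definition gives the classical inversion formula
$$L^{+}=-\tfrac12\,\Pi R\,\Pi \tag{1}$$
[see, e.g., Bapat, 2010; Meyer, 2024]. For functions $f,g$ on the vertices, we have
$$\langle g,Lf\rangle=\sum_{uv\in E}\big(g(u)-g(v)\big)\big(f(u)-f(v)\big). \tag{2}$$
When $g$ is the indicator of a set, (2) is the current that leaves this set under the potential $f$.

### 2.2 Refinement with an encoding

An encoding assigns to each ordered pair of vertices a value $\psi(u,v)$ that is invariant under isomorphism. Starting from a constant $\chi_0$, set
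$$\chi_{t+1}(u)=\Big(\chi_t(u),\ \{\!\{(\chi_t(v),\psi(u,v)):v\in V\}\!\}\Big),$$
where double braces denote a multiset. The *color* of $u$ is $\chi(u)=(\chi_t(u))_{t\ge0}$. Refinement stabilizes on any finite set of graphs, so
$$\chi(u)\quad\text{determines}\quad\{\!\{(\chi(v),\psi(u,v)):v\in V\}\!\}. \tag{3}$$

We write $G\equiv_\psi H$ if the two graphs have the same multiset of colors. This holds exactly when no Graphormer-GD transformer with encoding $\psi$ distinguishes them [Zhang et al., 2023, Theorem E.3]. We use this fact only to interpret our results.

**Definition 1.** The *distortion* of $\psi$ is
$$\alpha_\psi(m)=\max\left\{\frac{\operatorname{diam}G}{\operatorname{diam}H}\ :\ G\equiv_\psi H,\ \ |E(G)|,|E(H)|\le m\right\}.$$

Thus $\alpha_\psi(m)$ is the least $\alpha$ for which some function $\delta$ of the multiset of colors satisfies $\delta\le\operatorname{diam}\le\alpha\delta$ on all graphs with at most $m$ edges.

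### 2.3 Rational encodings

Let $M(z)$ be one of the three matrices
$$zI-A,\qquad zI+L,\qquad zD-A. \tag{4}$$
Each entry of $M(z)^{-1}$ is a rational function. At a finite point $z_0$ we expand it in powers of $z-z_0$, and at $\infty$ in powers of $1/z$.

**Definition 2.** Fix $k\ge1$. For each matrix in (4), fix a finite set of points, each algebraic or $\infty$. An encoding is *rational of order $k$* if $\psi(u,v)$ is an arbitrary function of the following data:

- the numbers of vertices and edges, the degrees of $u$ and $v$, and whether $u=v$;
- the Laurent coefficients of index at most $k$, at the chosen points, of the entries $(u,u)$, $(u,v)$ and $(v,v)$ of $M(z)^{-1}$.

It is *undamped* if the only finite points used are $z=0$ for $zI+L$ and $z=1$ for $zD-A$.

The expansions at $\infty$ give the powers of $A$, $L$ and $P$, including adjacency itself. The two finite undamped points give the powers of the pseudoinverses of $L$ and of the normalized Laplacian. Undamped encodings therefore include resistances, hitting times, commute times, and the squared harmonic distances $(e_u-e_v)^\top(L^+)^j(e_u-e_v)$ for $j\le k$.

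General rational encodings also include Katz and regularized Laplacian kernels with rational parameters. For rational $\gamma\in(0,1)$, they include the PageRank kernel
$$\pi_\gamma=(1-\gamma)\sum_{i\ge0}\gamma^iP^i=\frac{1-\gamma}{\gamma}\,(\gamma^{-1}D-A)^{-1}D. \tag{5}$$
Both classes are closed under concatenation and rounding.

## 3 Main results

### 3.1 Estimating the diameter with the effective resistance

In this subsection $\psi=R$. Let $C$ be a smallest color class, with ties broken by a fixed order on colors. By (3), the multiset
$$\mathcal R=\{\!\{R(u,w):w\in C\}\!\}$$
is the same for every $u\in C$. Let $\nu$ be its lower median, and define
$$r=\max_{v}\operatorname{dist}(v,C),\qquad q=\sup_{s>0}\ s\cdot\#\{\rho\in\mathcal R:|\rho-\nu|\ge s\}.$$
Our estimator is
$$\delta=\max\Big\{1,\ r,\ \big\lceil\sqrt{q/8}\,\big\rceil\Big\}.$$

**Theorem 1.** *If $G\equiv_RH$, then $\delta(G)=\delta(H)$. Every graph with $m$ edges satisfies*
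$$\delta\le\operatorname{diam}\le 84\,m^{1/3}\,\delta.$$
*Consequently, $\alpha_R(m)\le84\,m^{1/3}$.*

**Proof of Theorem 1.** The proof has four steps. We first show that the Laplacian respects the colors. This forces the current across each potential level to be shared equally within a color class. We deduce that the resistances in $\mathcal R$ concentrate when the diameter is small. Finally, we prove that such concentration limits the diameter.

**Lemma 1.** *Let $G\equiv_RH$, possibly with $G=H$. If a function $F$ on $V(G)\sqcup V(H)$ depends only on the color, then so does $LF$.*

*Proof.* By (3), the space of these functions is invariant under $R_G\oplus R_H$ and under $J\oplus J$. By (1), it is invariant under the symmetric matrix $L_G^+\oplus L_H^+$. The pseudoinverse of a symmetric matrix is a polynomial in that matrix, so the space is invariant under $L_G\oplus L_H$. ∎

Apply Lemma 1 to the indicator of a union $S$ of color classes. For $u\notin S$, the number of neighbors of $u$ in $S$ is $-(L\mathbf 1_S)(u)$, so it depends only on $\chi(u)$. By induction on the distance, $\operatorname{dist}(u,C)$ depends only on $\chi(u)$. Equivalent graphs therefore have the same $r$. They have the same $\mathcal R$ by (3), which proves the first assertion.

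Now fix a graph of diameter $d$. Let $\mu=\mathbf 1_C/|C|$, and for $w\in C$ put
$$f_w=\tfrac12R(\mu-e_w).$$
By (1), $\Pi f_w=L^+(e_w-\mu)$, and hence
$$Lf_w=e_w-\mu. \tag{6}$$
By (3), the multiset $\{\!\{f_w(u):w\in C\}\!\}$ depends only on $\chi(u)$. Writing $\bar R$ for the mean of $\mathcal R$, we have
$$f_w(u)=\tfrac12\big(\bar R-R(u,w)\big)\qquad(u,w\in C). \tag{7}$$
For a compact interval $I$, let $[x]_I$ denote the point of $I$ nearest to $x$.

**Lemma 2.** *For every compact interval $I$ and every edge $uv$,*
$$\sum_{w\in C}\big([f_w(u)]_I-[f_w(v)]_I\big)^2\le2|I|.$$

*Proof.* For a real number $t$, define
$$b_t(x,y)=(y-t)_+-(x-t)_+-\mathbf 1_{x>t}\,(y-x).$$
This equals $|y-t|$ if exactly one of $x,y$ exceeds $t$, and is zero otherwise. Set
$$\beta_t(u)=\sum_{w\in C}\sum_{v\sim u}b_t\big(f_w(u),f_w(v)\big),\qquad \Phi_t(u)=\sum_{w\in C}\big(f_w(u)-t\big)_+.$$
By (6),
$$\beta_t(u)=-(L\Phi_t)(u)+\sum_{w\in C}\mathbf 1_{f_w(u)>t}\,\big(e_w(u)-\mu(u)\big).$$
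The first term depends only on $\chi(u)$, by Lemma 1. The second vanishes outside $C$. On $C$ it equals
$$\mathbf 1_{\bar R/2>t}-\frac{\#\{w\in C:f_w(u)>t\}}{|C|},$$
which does not depend on $u\in C$. Thus $\beta_t$ is nonnegative and constant on each color class.

Next, sum $\beta_t(u)$ over all vertices. For a fixed $w$, each edge $uv$ leaving $\{f_w>t\}$ contributes $|f_w(u)-f_w(v)|$, and other edges contribute nothing. By (2) and (6), these contributions add up to
$$\langle\mathbf 1_{\{f_w>t\}},\,e_w-\mu\rangle\le1.$$
Hence $\sum_u\beta_t(u)\le|C|$. Every color class has at least $|C|$ vertices, so $\beta_t(u)\le1$ for all $u$ and $t$.

Integrate this bound over $t\in I$, and use
$$\int_Ib_t(x,y)\,dt\ge\tfrac12\big([x]_I-[y]_I\big)^2.\qquad∎$$

**Lemma 3.** *We have $q\le8d^2$.*

*Proof.* Lemma 2 and the Euclidean triangle inequality along a shortest path give, for all vertices $u,u'$,
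$$\sum_{w\in C}\big([f_w(u)]_I-[f_w(u')]_I\big)^2\le2|I|d^2. \tag{8}$$
Fix $s>0$, and let $n_+$ count the elements of $\mathcal R$ that are at least $\nu+s$. Put $\theta=(\bar R-\nu)/2$ and $I=[\theta-s/2,\theta]$.

Since $R$ is symmetric, for each $w\in C$ there are $n_+$ vertices $u\in C$ with $R(u,w)\ge\nu+s$. There are also at least $|C|/2$ vertices $u'\in C$ with $R(u',w)\le\nu$. By (7), each such pair contributes $s^2/4$ to (8), in either order. Summing (8) over $C\times C$ yields
$$|C|^2\,n_+\,s^2/4\le|C|^2\,s\,d^2.$$
Thus $n_+\le4d^2/s$. The interval $[\theta,\theta+s/2]$ gives the same bound for the lower tail. ∎

Since $r\le d$ and $d$ is a positive integer, Lemma 3 proves $\delta\le d$. The next lemma gives the other inequality.

**Lemma 4.** *The integer $K=\lfloor d/(6\delta)\rfloor$ satisfies $K^3\le2048\,m$.*

*Proof.* Assume $K\ge1$. The open balls of radius $d/2$ around two vertices at distance $d$ are disjoint. One of them, centered at $x$ say, has $\mu$-mass at most $1/2$. Let $h=\operatorname{dist}(x,\cdot)$, and choose $w\in C$ with $h(w)\le\delta$. With $\theta$ as above, put
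$$f=f_w-\theta,\qquad t=32\delta^2/K,\qquad g=[f]_{[-2t,2t]}.$$
By (7) and the definitions of $q$ and $\delta$,
$$\#\{u\in C:|f(u)|\ge t\}\le\frac q{2t}\le\frac{4\delta^2}t. \tag{9}$$
Truncation is nondecreasing and 1-Lipschitz, so (2) and (6) give
$$\sum_{uv\in E}\big(g(u)-g(v)\big)^2\le\langle g,Lf\rangle=\langle g,e_w-\mu\rangle\le4t. \tag{10}$$

For $0\le j<K$, the $j$th *slab* is $\{3\delta j\le h\le3\delta j+3\delta\}$, and its *core* is $\{3\delta j+\delta\le h\le3\delta j+2\delta\}$. Each vertex and each edge lies in at most two slabs. Call a slab *bad* if its core contains a vertex $u$ with $|f(u)|>2t$.

In a bad slab, join such a vertex $u$ to a vertex $c\in C$ by a path of length at most $\delta$. This path stays in the slab. There are two cases.

- If $|f(c)|\ge t$, then $c$ is counted in (9). This occurs for at most $8\delta^2/t$ slabs.
- Otherwise $g$ changes by at least $t$ along the path, which then contributes at least $t^2/\delta$ to the sum in (10). This occurs for at most $8\delta/t$ slabs.

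Hence at most $16\delta^2/t=K/2$ slabs are bad.

On the core of every other slab we have $g=f$. Each core contains $\delta$ edge cuts between consecutive levels $h=i$ and $h=i+1$, with $\delta\le i<d/2$. The set $\{h\le i\}$ contains $w$ and has $\mu$-mass at most $1/2$. By (2) and (6), the current across its cut is at least $1/2$.

These cuts are disjoint. By the Cauchy–Schwarz inequality and (10),
$$\frac{K\delta}4\le\sum_{uv\in E}|g(u)-g(v)|\le\sqrt{4tm}.$$
Substituting $t=32\delta^2/K$ proves the lemma. ∎

We conclude that $K\le13\,m^{1/3}$, and so $d<6\delta(K+1)\le84\,m^{1/3}\delta$. This proves Theorem 1. ∎

### 3.2 The matching lower bound for undamped encodings

**Theorem 2.** *There is an absolute constant $c>0$ with the following properties.*

1. *Every undamped encoding $\psi$ of order $k$ satisfies $\alpha_\psi(m)\ge c\,m^{1/3}/k^4$ for all $m$.*
2. *For $\psi=(R,A)$, the bound $\alpha_\psi(m)\ge c\,m^{1/3}$ holds even among graphs of maximum degree at most 20.*

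*In particular, $\alpha_\psi(m)=\Theta(m^{1/3})$ for every fixed undamped encoding that includes $R$.*

**Proof of Theorem 2.** We replace the edges of a host graph by short and long gadgets that have the same electrical behavior. In one arrangement the short gadgets join into a route around the graph. In the other they close up into small cycles.

A *gadget* is a connected graph with two ordered, nonadjacent terminals and an involutive automorphism $p\mapsto\bar p$ that exchanges them. Take disjoint gadgets $\Gamma_0,\Gamma_1$ whose terminals are at distances $\lambda_0,\lambda_1$. Let $\Lambda$ bound the distance from any vertex of either gadget to each terminal of that gadget. Put $N=\lceil5\Lambda/\lambda_0\rceil\ge5$.

The host $X$ has vertices
$$(s,\varepsilon,i)\in\mathbb Z_N\times\{-1,1\}\times\{1,2\}.$$
We call $s$ the *site* of the vertex, and say that the vertex *points to* the site $s+\varepsilon$. Distinct vertices are adjacent when their sites are equal or consecutive, so $X$ has $22N$ edges.

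We designate *short* edges in two ways.

| | Between sites | Within a site |
|---|---|---|
| For $G$ | $(s,\varepsilon,i)\sim(s+\varepsilon,-\varepsilon,i)$ | $(s,\varepsilon,1)\sim(s,\varepsilon,2)$ |
| For $H$ | $(s,\varepsilon,i)\sim(s+\varepsilon,-\varepsilon,i)$ | $(s,1,i)\sim(s,-1,i)$ |

All other edges are *long*. To obtain $G$ and $H$, replace each short edge by a copy of $\Gamma_0$ and each long edge by a copy of $\Gamma_1$.

Every resulting vertex has a name $(a,p)$, where $a$ is an arc (an oriented edge) of $X$ and $p$ is a vertex of its gadget. The names $(a,p)$ and $(\bar a,\bar p)$ denote the same vertex, where $\bar a$ is the reversed arc.

The host is invariant under rotations and reflections of $\mathbb Z_N$ and under arbitrary permutations within sites. The *position* of a pair of arcs is its orbit under the group that these maps generate. We call $\psi$ *blind* to the gadgets if $\psi((a,p),(b,p'))$ is a function of $p$, $p'$ and the position of $(a,b)$, with the same function for $G$ and $H$.

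**Lemma 5.** *We have $\operatorname{diam}G/\operatorname{diam}H\ge\lambda_1/(10\lambda_0)$. If $\psi$ is blind to the gadgets, then $G\equiv_\psi H$.*

*Proof.* See Section 5.1. ∎

For part 1, the gadgets will be bundles of parallel paths. Define polynomials by $U_0=0$, $U_1=1$ and $U_{j+1}=xU_j-U_{j-1}$. Let
$$\sigma_j=U_{j-1}/U_j,\qquad\tau_j=1/U_j.$$
We regard these as functions of $z$ by substituting $x=z$, $x=z+2$ or $x=2z$, for the three matrices in (4) respectively.

Let $\psi$ be rational of order $k$. A nonzero, finitely supported integer sequence $(c_j)_{j\ge2}$ is *balanced* if $\sum_jc_j=0$ and both
$$\sum_jc_j\sigma_j\qquad\text{and}\qquad\sum_jc_j\tau_j \tag{11}$$
vanish to order at least $k+5$ at every point used by $\psi$. Given such a sequence, let $\Gamma_0$ consist of $c_j$ internally disjoint terminal-to-terminal paths of length $j$ for each $c_j>0$. Let $\Gamma_1$ consist of $|c_j|$ such paths for each $c_j<0$.

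**Lemma 6.** *The encoding $\psi$ is blind to the gadgets of a balanced sequence.*

*Proof.* See Section 5.2. ∎

The condition at $\infty$ is automatic if $\sum_jc_j=0$ and all lengths are at least $k+6$. Indeed, $\tau_j$ vanishes there to order $j-1$, and $\sigma_{j+1}-\sigma_j=1/(U_jU_{j+1})$ vanishes to order $2j-1$.

Both finite undamped points correspond to $x=2$. The recurrence gives
$$U_j(2+y)=\sum_{i\ge0}\binom{j+i}{2i+1}y^i.$$
Thus $U_j/j$ has constant term 1, and its coefficient of $y^i$ is a polynomial in $j$ of degree $2i$. Inverting this series shows that the coefficients of $y^i$ in $j\tau_j$ and $j\sigma_j$ are polynomials in $j$ of degree at most $2i+1$. Since $i\le k+4$, it suffices to cancel all polynomials of degree less than $e=2k+10$.

The subsets of $\{0,\dots,B\}$ have at most $(B+2)^{e^2}$ different vectors of power sums with exponents $0,\dots,e-1$. For some $B=O(e^2\log e)$ this is less than $2^{B+1}$, so two subsets have the same vector. Subtract their indicators, translate, and change the sign if necessary. We obtain $\eta_0,\dots,\eta_B\in\{-1,0,1\}$ with $\eta_0=1$ and
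$$\sum_i\eta_iF(i)=0\qquad\text{for every polynomial $F$ of degree less than }e.$$

Let $j_0=k+6$. For an integer $\ell\ge1$, put
$$j_i=j_0(1+i\ell),\qquad c_{j_i}=\eta_i\,j_i,$$
and let all other $c_j$ be zero. The preceding observations show that this sequence is balanced.

Here $\lambda_0=j_0$ and $\lambda_1\ge\ell j_0$, and we may take $\Lambda=j_0(1+B\ell)$. Lemmas 5 and 6 give equivalent graphs with diameter ratio at least $\ell/10$. Their number of edges is at most
$$22N(B+1)\Lambda^2=O(B^4j_0^2\ell^3)=O(k^{12}\ell^3).$$
Choose the largest $\ell$ that this bound allows. If there is none, use $\alpha_\psi\ge1$. This proves part 1.

For part 2, let $\Gamma_0$ be a path of length 3. To form $\Gamma_1$, root a complete binary tree of depth $h\ge1$ at each terminal, and join corresponding leaves by paths of length $2^h+2$. By symmetry, the resistance between its terminals is
$$2(1-2^{-h})+\frac{2^h+2}{2^h}=3.$$

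**Lemma 7.** *If two gadgets have the same resistance between their terminals, then $(R,A)$ is blind to them.*

*Proof.* See Section 5.2. ∎

Each host vertex meets two short and nine long edges, so the maximum degree is 20. We have $\lambda_1\ge2^h$ and $\Lambda=O(2^h)$, and each gadget has $O(4^h)$ edges. Lemmas 5 and 7 give equivalent graphs with $O(8^h)$ edges and diameter ratio at least $2^h/30$. This proves part 2.

The last assertion follows from Theorem 1, because adding information to an encoding cannot increase its distortion. ∎

### 3.3 The optimal distortion of a rational encoding

**Theorem 3.** *For every rational encoding $\psi$ there is $c_\psi>0$ such that $\alpha_\psi(m)\ge c_\psi\log m$ for all $m$.*

*If $\psi$ includes a PageRank kernel $\pi_\gamma$, then equivalent graphs of maximum degree at most $\Delta$ satisfy*
$$\frac{\operatorname{diam}G}{\operatorname{diam}H}\le\frac{\log\big(\Delta/(\gamma(1-\gamma))\big)}{\log(1/\gamma)}.$$
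*In this case $\alpha_\psi(m)=\Theta(\log m)$.*

**Proof of Theorem 3.** The lower bound uses the same host with a different balanced sequence.

**Lemma 8.** *For every rational encoding there are constants $j_0,C_0$ with the following property. For each integer $\ell\ge1$ there is a balanced sequence such that $c_{j_0}>0$, all other nonzero terms have indices in $[j_0+\ell,\ C_0\ell]$, and $|c_j|\le C_0^{\ell}$ for all $j$.*

*Proof.* See Section 5.3. ∎

Lemmas 5, 6 and 8 give equivalent graphs with $\exp(O(\ell))$ edges and diameter ratio at least $\ell/(10j_0)$. This proves the lower bound.

For the upper bound, if $\operatorname{dist}(u,v)=j$, then (5) gives
$$(1-\gamma)(\gamma/\Delta)^j\le\pi_\gamma(u,v)\le\gamma^j.$$
Equivalent graphs have the same smallest entry of $\pi_\gamma$. Therefore
$$\big(\gamma(1-\gamma)/\Delta\big)^{\operatorname{diam}H}\le\min_{u,v}\pi_\gamma(u,v)\le\gamma^{\operatorname{diam}G}.$$
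Taking logarithms gives the stated inequality. The last assertion follows by taking $\Delta=m$. ∎

**Remark.** The restriction to algebraic points is necessary. Each entry of (5) is a rational function of $\gamma$ with rational coefficients. Its exact value at one transcendental $\gamma$ determines that function, and hence its order of vanishing at zero, which is $\operatorname{dist}(u,v)$. The distortion is then 1. A parameter stored as a floating point number is rational, so Theorem 3 applies to it.

## 4 Discussion of our results

On graphs of bounded degree, resistance refinement determines the diameter only within a factor $\Theta(n^{1/3})$, whereas one PageRank kernel determines it within a constant factor. Our results thus refine the recommendation of Flora et al. [2026] to mix truncated encodings. For this task, adding a fixed number of harmonic and walk features to the resistance leaves the worst-case rate in $m$ unchanged, while adding one damped kernel makes it logarithmic.

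The lower bounds hold for every depth, width and choice of weights. They also cover message passing layers, because adjacency may be included in the encoding. The upper bounds concern the information contained in the exact colors, and do not assert that training will find the estimator.

Our rates are stated in terms of the number of edges. The optimal distortion of the resistance in terms of $n$ alone, with dense graphs allowed, remains open.

## 5 Additional proofs

### 5.1 Proof of Lemma 5

**The diameters.** In $H$, the short host edges between vertices with $i=1$ form a cycle of length $2N$ through all sites. Every vertex of $H$ is within distance $2\Lambda$ of a host vertex on this cycle. Hence
$$\operatorname{diam}H\le N\lambda_0+4\Lambda\le2N\lambda_0.$$

In $G$, the map $(s,\varepsilon,i)\mapsto s+\varepsilon/2\in\mathbb R/N\mathbb Z$ is constant along short edges, and changes by at most 2 along long edges. A path from $(0,1,1)$ to $(\lfloor N/2\rfloor,1,1)$ must therefore cross at least $\lfloor N/2\rfloor/2\ge N/5$ long gadgets. Hence $\operatorname{diam}G\ge N\lambda_1/5$, which gives the ratio.

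**Labels of arcs.** Give each arc $a$ a label $\kappa(a)$ that records whether it is short or long and whether it stays within a site. If it joins two sites, also record two bits: whether its tail points to the site of its head, and whether its head points to the site of its tail. The label of $a$ determines the label of $\bar a$.

In both $G$ and $H$, the arcs leaving $(s,\varepsilon,i)$ have the following labels.

| Site of the head | Labels |
|---|---|
| $s$ | one short, two long |
| $s+\varepsilon$ | one $(\text{short},1,1)$, one $(\text{long},1,1)$, two $(\text{long},1,0)$ |
| $s-\varepsilon$ | two $(\text{long},0,1)$, two $(\text{long},0,0)$ |

*Claim.* The number of arcs $b$ with a prescribed label and a prescribed position of $(a,b)$ depends only on $\kappa(a)$, and is the same in $G$ and $H$.

A position is specified by the sites of the four endpoints, up to rotation and reflection, together with the equalities among these endpoints. We distinguish three cases.

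1. The arcs share both endpoints. Then $b$ is $a$ or $\bar a$, and its label is determined.
2. They share exactly one endpoint $x$. We read the count from the table at $x$, omitting the edge of $a$ and reversing labels if $b$ enters $x$. If $a$ joins two sites, $\kappa(a)$ tells us which row contains that edge, and so identifies the position belonging to each row. If $a$ stays within a site, reflection makes the last two rows belong to the same position, and only their union matters.
3. They share no endpoint. By the table, the number of arcs of each label within a site is constant. So is the number from a site to either of its neighbors. Thus the total count for a prescribed configuration of sites depends only on whether $a$ stays within a site. Subtracting the counts from cases 1 and 2 proves the claim.

**Types of vertices.** Give all host vertices one type. Give a nonterminal vertex $(a,p)$ the type
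$$\{(\kappa(a),p),\ (\kappa(\bar a),\bar p)\}.$$
Name each host vertex as the tail of its unique short arc within its site. Two vertices of the same type then have names $(a,p)$ and $(a',p)$ with $\kappa(a)=\kappa(a')$.

Each type class is the image of the set of all arcs with one label under a map $b\mapsto(b,p')$. This map is two-to-one if $\bar p'=p'$ and reversal preserves the label. Otherwise it is one-to-one. Its multiplicity therefore depends only on the type, and each type occurs equally often in $G$ and $H$.

The claim and blindness now show that
$$\{\!\{(\operatorname{type}(v),\psi(u,v)):v\in V\}\!\}$$
depends only on the type of $u$, across both graphs. By induction, so does $\chi_t(u)$ for every $t$. Hence $G\equiv_\psi H$. ∎

### 5.2 Proofs of Lemmas 6 and 7

Let $T$ be the set of host vertices and $W$ the set of remaining vertices, in either $G$ or $H$. For a matrix $M=M(z)$ in (4), define
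$$S=M_{TT}-A_{TW}M_{WW}^{-1}A_{WT}.$$
Let $g$ be $M_{WW}^{-1}$, extended by zero to all pairs of vertices. Put $h_u=e_u$ for $u\in T$. For $u\in W$, let $h_u^\top$ be row $u$ of $M_{WW}^{-1}A_{WT}$. Block inversion gives
$$M^{-1}(u,v)=g(u,v)+h_u^\top S^{-1}h_v. \tag{12}$$

The matrix $M_{WW}$ is block diagonal, with one block for each copy of a gadget. If $u=(a,p)$, then $h_u$ is supported on the endpoints of $a$, with values determined by $p$. If also $v=(b,p')$, then $g(u,v)$ is determined by $p$, $p'$ and the position of $(a,b)$. These data also determine whether $u$ and $v$ are equal or adjacent.

*Proof of Lemma 6.* Since $\sum_jc_j=0$, the two bundles have equally many paths. All host vertices therefore have the same degree. The graphs $G$ and $H$ also have the same numbers of vertices and edges. It remains to treat the Laurent coefficients.

The interior of a path of length $j$ contributes a tridiagonal block of size $j-1$, with diagonal $x$ and off-diagonal $-1$. Its determinant is $U_j$. By Cramer's rule, its inverse has entries $\sigma_j$ at the two ends of the diagonal and $\tau_j$ between the first and last indices. The path thus subtracts $\sigma_j$ from the diagonal entries of $S$ at its terminals, and $\tau_j$ from the entries between them.

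Let $S_0$ be the corresponding Schur complement when every host edge is replaced by $\Gamma_0$. It is invariant under the automorphisms of $X$. Every entry of $S-S_0$ is an integer multiple of one of the sums (11). It therefore vanishes to order at least $k+5$ at each point used by $\psi$.

Replacing $S$ by $S_0$ in (12) causes the error
$$h_u^\top\,S^{-1}\,(S_0-S)\,S_0^{-1}\,h_v. \tag{13}$$
Each matrix in (4), and each of its principal submatrices, is $z$ times a positive diagonal matrix plus a real symmetric matrix. By the spectral theorem, its inverse has at most simple poles and vanishes at $\infty$. The matrices $S^{-1}$ and $S_0^{-1}$ are blocks of such inverses. Hence each of the four outer factors in (13) has at most a simple pole, and (13) vanishes to order at least $k+1$.

The coefficients used by $\psi$ are therefore those of $g(u,v)+h_u^\top S_0^{-1}h_v$. This expression depends only on $p$, $p'$ and the position of $(a,b)$. The same argument applies to the two diagonal entries. ∎

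*Proof of Lemma 7.* Take $M=zI+L$ at $z=0$. The block $L_{WW}$ is invertible. If the common terminal resistance is $\rho$, eliminating the interior of either gadget leaves an edge of conductance $1/\rho$. Thus $S=L_X/\rho$ in both graphs. Eliminating $W$ from the equation $Lf=e_u-e_v$ gives
$$R(u,v)=g(u,u)+g(v,v)-2g(u,v)+\rho\,(h_u-h_v)^\top L_X^+(h_u-h_v).$$
Every term depends only on $p$, $p'$ and the position of $(a,b)$. ∎

### 5.3 Proof of Lemma 8

Consider the values of $x$ that correspond to the finite points used by $\psi$. They are algebraic, so there is a nonconstant monic polynomial $Q\in\mathbb Q[x]$ that vanishes to order at least $k+5$ at each of them. Let $Y$ be its companion matrix.

**Avoiding zero denominators.** Write each root of $Q$ as $\xi=\zeta+\zeta^{-1}$. If $\zeta=\pm1$, then $U_j(\xi)=\pm j\ne0$. Otherwise,
$$U_j(\xi)=\frac{\zeta^j-\zeta^{-j}}{\zeta-\zeta^{-1}}.$$
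Let $\omega\ge1$ be a common multiple of the orders of those $\zeta$ that are roots of unity. For positive $j\equiv1\pmod\omega$, none of the numbers $U_j(\xi)$ vanishes, so $U_j(Y)$ is invertible.

Fix $j_0\ge k+6$ in this congruence class, and write $j_i=j_0+\omega i$. Define vectors with rational coordinates by
$$v_i=\det U_{j_i}(Y)\cdot\Big(1,\ \ U_{j_i}(Y)^{-1},\ \ U_{j_i-1}(Y)\,U_{j_i}(Y)^{-1}\Big).$$

**A reversible recurrence.** By the adjugate formula, the coordinates of $v_i$ are fixed polynomials in the entries of the pair $(U_{j_i}(Y),U_{j_i-1}(Y))$. Increasing $i$ by one applies a fixed invertible rational linear map to this pair, namely the $\omega$th power of
$$(Z,Z')\mapsto(YZ-Z',\,Z).$$
This induces an invertible linear map on the space of polynomials of any fixed bounded degree in these entries. By the Cayley–Hamilton theorem, $(v_i)$ satisfies a linear recurrence whose characteristic polynomial $F\in\mathbb Q[y]$ has $F(0)\ne0$.

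Let $e=\deg F$. Since $y$ is invertible modulo $F$, we can write
$$y^{-\ell}\equiv\sum_{i=0}^{e-1}a_iy^i\pmod F.$$
It follows that
$$v_0-\sum_{i=0}^{e-1}a_i\,v_{\ell+i}=0. \tag{14}$$

**The balanced sequence.** Set
$$c_{j_0}=\det U_{j_0}(Y)\ne0,\qquad c_{j_{\ell+i}}=-a_i\det U_{j_{\ell+i}}(Y)\quad(0\le i<e),$$
with all other terms zero. These numbers are fixed polynomials in the entries of $O(\ell)$th powers of fixed rational matrices. Their numerators and denominators are therefore $\exp(O(\ell))$. Clear denominators, and choose the sign that makes $c_{j_0}$ positive. Since $e$ is fixed, the resulting integers are still $\exp(O(\ell))$.

The first coordinate of (14) gives $\sum_jc_j=0$. The other coordinates say that both rational functions in (11) vanish when evaluated at $Y$. Their denominators are coprime to $Q$, which is the minimal polynomial of $Y$. Hence their numerators are divisible by $Q$. As $x$ is a nonconstant affine function of $z$, this gives the required order of vanishing at every finite point.

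The condition at $\infty$ holds because all lengths are at least $k+6$. Finally, every length other than $j_0$ lies between $j_0+\omega\ell$ and $j_0+\omega(\ell+e-1)$, as required. ∎
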